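# Sharp bounds on the suboptimality of stationary points in optimal control of quasilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking type control of $\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=f+Bq$ with continuous $\xi$, symmetric measurable $\mu$, mixed boundary conditions, convex control constraints, and $L^2$ observation on the whole space-time cylinder. If the contrast $\kappa=\sup\xi/\inf\xi$ is less than $9$, the cost of every stationary point exceeds the global infimum by at most an explicit factor depending on $\kappa$ alone. For every monotone $C^1$ function $\xi$ and every bounded Lipschitz domain, this factor is exactly the worst case over control operators and data, even among strict local solutions, and for $\kappa\ge9$ the worst case is infinite. A tracking term adapted to $\xi$ yields a finite factor for every finite contrast. In both positive cases we further obtain uniqueness of the stationary point, second order sufficiency, and global linear convergence of the projected gradient method. This last result requires a positive control cost, a locally Lipschitz $\xi$, a Hölder bound on the states and the target, and a small optimal value.

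*Key words and phrases.* Optimal control, quasilinear parabolic equation, global optimality, spurious local minima, second order sufficient conditions.

## 1. Introduction

Optimality conditions for nonlinear parabolic control problems describe local solutions, and descent methods compute stationary points. The problem itself asks for a global solution. We pursue two aims for quasilinear equations. The first is to determine how far a stationary point can be from global optimality. The second is to derive second order sufficient conditions from properties of the data instead of assuming them. We consider

$$\text{Minimize } J(u,q):=\tfrac12\|u-\hat u\|^2_{L^2((0,T)\times\Omega)}+\tfrac\lambda2\|q\|_Q^2, \tag{1.1a}$$

$$\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=f+Bq\quad\text{in }(0,T)\times\Omega,\qquad u(0)=u_0, \tag{1.1b}$$

$$q\in Q_{ad}\subset Q. \tag{1.1c}$$

Here $\xi$ is a continuous scalar function between two positive bounds, $\mu$ is a symmetric, elliptic, measurable matrix, and $Q_{ad}$ is closed and convex. The model describes heat conduction with temperature-dependent conductivity. Distributed, Neumann boundary, and purely time-dependent controls are admitted in every dimension; see Section 2.

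The local theory of such problems is well developed. Casas and Tröltzsch [6] obtained second order conditions for quasilinear elliptic equations, and Clason, Nhu and Rösch [9] treated nonsmooth coefficients. The parabolic theory is due to Bonifacius and Neitzel [3], whose paper motivated the present one, and to Casas and Chrysafinos [5]. State constraints and finer regularity were studied in [15, 14]. The growth and stability theorems of [3] rest on a sufficient condition at an unknown control, and conditions of this kind are hard to verify [22, 12]. Even when they hold, they give no comparison with distant controls.

Less is known globally. For semilinear elliptic equations, Ahmad Ali, Deckelnick and Hinze [1] showed that a stationary point is globally optimal if its adjoint state lies below an explicit bound. Pighin [21] found semilinear problems with several solutions. Christof and Hafemeyer [8] proved that every non-affine, weakly continuous control-to-state mapping produces nonuniqueness for some desired state and desired control. Hence the conclusions of convexity cannot be expected to hold exactly for all data. We know of no earlier bound on the suboptimality of all stationary points of (1.1) that holds for data of arbitrary size.

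We show that the reduced functional $j$ is convex up to a factor determined by the contrast $\kappa=\sup\xi/\inf\xi$. Put

$$\gamma=\gamma(\kappa):=\begin{cases}\dfrac{2\kappa}{1+\kappa^2},&1\le\kappa\le3,\\[2mm] \dfrac{9-\kappa}{7+\kappa},&3\le\kappa<9.\end{cases} \tag{1.2}$$

For $\kappa<9$, Theorem 4.2 states that

$$j(p)\ge\gamma^2j(q)+\gamma\,j'(q)(p-q)\qquad\text{for all }p,q\in Q. \tag{1.3}$$

In particular, every stationary point $\bar q$ satisfies

$$j(\bar q)\le\gamma^{-2}\inf_{Q_{ad}}j. \tag{1.4}$$

The factor is below $1.01$ for $\kappa=1.1$ and equals $25/16$ for $\kappa=2$. It does not depend on the domain, the horizon, $\mu$, $B$, $\lambda$, the constraints, or the size of the data.

Both branches of (1.2) and the threshold $9$ are exact. Fix any domain, boundary conditions, $\mu$, $T$, and any nonconstant monotone $\xi\in C^1(\mathbb R)$. Theorem 4.5 constructs problems with a single actuator whose strict local solutions approach equality in (1.4). For $\kappa\ge9$ their cost exceeds the optimal value by an arbitrarily large factor. These solutions satisfy quadratic growth, so second order tests cannot reject them. Sharpness refers to the class of all control operators and data. For a particular $B$ the worst case may be smaller.

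The breakdown at $9$ is caused by the choice of tracking term. Normalize $\inf\xi=1$, let $\Phi'=\xi$, and replace $(u-\hat u)^2$ by the comparable quantity $(u-\hat u)(\Phi(u)-\Phi(\hat u))$. Then all stationary points are optimal up to the factor $\kappa+3$, for every finite $\kappa$ (Theorem 4.7).

These bounds give exact global optimality for nearly attainable targets (Theorem 5.1). Suppose that $\lambda>0$, that $\xi$ is locally Lipschitz, and that the target and all admissible states obey a common Hölder bound. If the optimal value is below a level independent of $\lambda$, there is exactly one stationary point. It satisfies a global quadratic growth condition, and the projected gradient method converges to it linearly from every starting point. This holds for (1.1) if $\kappa<9$, and for the adapted problem if $\kappa<\infty$.

Our starting point is the classical $H^{-1}$ monotonicity of nonlinear diffusion [4], together with an $L^2$ duality estimate in the manner of Pierre and Schmitt [20]. The main step is the exact bound on the $L^2$ angle between secants and tangents of the control-to-state mapping. Bounds of this type appear in inverse problems as tangential cone conditions [13, 17], which have been verified locally for parabolic examples [16], and in Chavent's geometric theory of least squares [7]. The lower bound uses oscillations on separated space and time scales, in the spirit of Tartar [23]. Guarantees relative to the optimal value, and losses matched to a nonlinearity, are also known from regression with a single neuron [11, 2].

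Section 2 lists the hypotheses. Section 3 treats the state equation and proves the angle estimate. The global bounds and their sharpness occupy Section 4, and Section 5 applies them to uniqueness and sufficient conditions. A pointwise estimate for the adjoint state is deferred to the appendix.

## 2. Notation and assumptions

### 2.1. Notation

We write $I=(0,T)$ and $H=L^2(I\times\Omega)$. Norms and inner products without subscript are those of $H$, and $[r,\rho]$ denotes an element of $H\times H$. The space $V=W_D^{1,2}$ is the closure in $W^{1,2}(\Omega)$ of the smooth functions on $\mathbb R^d$ whose support avoids $\Gamma_D$. The pairing of $L^2(I;V^*)$ with $L^2(I;V)$ is $\langle\cdot,\cdot\rangle$. By $\mathcal M_\kappa$ we denote the set of measurable functions $m\colon I\times\Omega\to[1,\kappa]$. The letter $c$ stands for constants that may change from line to line.

### 2.2. Assumptions

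**Assumption 1.** *The set $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded Lipschitz domain, $\Gamma_D\subset\partial\Omega$ is closed and possibly empty, and $0<T<\infty$. The coefficient $\mu\colon\Omega\to\mathbb R^{d\times d}$ is measurable, bounded, symmetric, and uniformly elliptic.*

Let $A=-\nabla\cdot\mu\nabla\colon V\to V^*$. Its part in $L^2$, with domain $\mathcal D(A)$, is self-adjoint and has an orthonormal basis of eigenfunctions $\phi_k$ with eigenvalues $0\le\nu_1\le\nu_2\le\dots\to\infty$. For $\tau>0$, the operator $\mathrm e^{-\tau A}$ is a contraction on $L^\infty$ and maps $L^2$ into $L^\infty$; see [19, Chapters 4 and 6]. In particular, each $\phi_k$ is bounded.

**Assumption 2.** *The function $\xi\colon\mathbb R\to\mathbb R$ is continuous, with $\inf\xi=1$ and $\sup\xi=\kappa<\infty$.*

The normalization is no restriction, because a positive constant can be moved from $\xi$ to $\mu$. With the Kirchhoff transform $\Phi(s)=\int_0^s\xi$, equation (1.1b) becomes $\partial_tu+A\Phi(u)=f+Bq$. Both $\Phi$ and $\Phi^{-1}$ map $V$ into itself.

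**Assumption 3.** *The space $Q$ is a real Hilbert space, $Q_{ad}\subset Q$ is nonempty, closed and convex, and $B\in\mathcal L(Q,L^2(I;V^*))$. Moreover, $f\in L^2(I;V^*)$, $u_0\in L^2$, $\hat u\in H$, and $\lambda\ge0$.*

Assumptions 1–3 are in force throughout.

**Example 2.1.** Assumption 3 covers distributed control with $Q=L^2(I\times\omega)$, $\omega\subset\Omega$. It covers Neumann control with $Q=L^2(I\times(\partial\Omega\setminus\Gamma_D))$ and $B$ the adjoint trace. It also covers $Q=L^2(I;\mathbb R^n)$ with $(Bq)(t)=\sum_iq_i(t)e_i$ and $e_i\in V^*$.

**Remark 2.2.** The symmetry of $\mu$ is not required in [3], but it is needed for Lemma 3.2. On the other hand, we do not use the $W^{1,p}_D$ isomorphism hypothesis or the restrictions on the dimension made there.

## 3. The quasilinear parabolic state equation

### 3.1. Linear equations with measurable diffusivity

Differences and derivatives of states solve linear equations of the same form. We treat them by transposition, with test space

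$$Z=\{z\in W^{1,2}(I;L^2)\cap L^2(I;\mathcal D(A)) : z(T)=0\}.$$

**Definition 3.1.** Let $r,\rho\in H$ and $h\in L^2(I;V^*)$. We write $\partial_tr+A\rho=h$, $r(0)=0$, if

$$-(r,\partial_tz)+(\rho,Az)=\langle h,z\rangle\qquad\text{for all }z\in Z.$$

The linear space of pairs $[r,\rho]$ satisfying this with $h=0$ is denoted by $\mathcal N$.

Integration by parts shows that solutions in the usual $V^*$-valued sense are solutions in this sense.

**Lemma 3.2.** *Every $[r,\rho]\in\mathcal N$ satisfies $(r,\rho)\le0$.*

*Proof.* Let $r_k(t)$ and $\rho_k(t)$ be the coefficients with respect to $\phi_k$. Testing with $\zeta(t)\phi_k$, where $\zeta(T)=0$, gives $r_k(t)=-\nu_k\int_0^t\rho_k$. Therefore

$$(r,\rho)=-\frac12\sum_k\nu_k\Big(\int_0^T\rho_k\Big)^2\le0.\qquad\square$$

**Lemma 3.3.** *Let $m\in\mathcal M_\kappa$.*

*(i) For each $g\in H$ there is a unique $z\in Z$ with $-\partial_tz+mAz=g$. It satisfies $\|\partial_tz\|\le\kappa\|g\|$ and $\|Az\|\le\|g\|$.*

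*(ii) For each $\eta\in Q$ there is a unique $r\in H$ with*

$$\partial_tr+A(mr)=B\eta,\qquad r(0)=0. \tag{3.1}$$

*It satisfies $\|r\|\le c_S\|\eta\|_Q$, where $c_S>0$ depends only on $A$, $T$, $\kappa$, and $\|B\|$.*

*(iii) If $r,g_1,g_2\in H$ and $[r+g_1,\,mr+g_2]\in\mathcal N$, then $\|r\|\le\kappa\|g_1\|+\|g_2\|$.*

*Proof.* Expansion in eigenfunctions shows that $P=-\partial_t+\kappa A$ is an isomorphism from $Z$ onto $H$, and

$$\|Pz\|^2=\|\partial_tz\|^2+\kappa^2\|Az\|^2+\kappa\|A^{1/2}z(0)\|_{L^2}^2.$$

Hence $\|(\kappa-m)Az\|\le(1-1/\kappa)\|Pz\|$. A Neumann series gives a unique solution of the equation in (i), with $\|Pz\|\le\kappa\|g\|$. This proves (i).

Equation (3.1) reads $(r,-\partial_tz+mAz)=\langle B\eta,z\rangle$ for all $z\in Z$. Thus (ii) follows from (i), the embedding $Z\hookrightarrow L^2(I;V)$, and the Riesz theorem.

For (iii), test with the solution of $-\partial_tz+mAz=r$. This gives $\|r\|^2=(g_1,\partial_tz)-(g_2,Az)$, and (i) applies. $\square$

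### 3.2. The control-to-state mapping

**Proposition 3.4.** *For each $q\in Q$, equation (1.1b) has a unique solution $u=S(q)\in W^{1,2}(I;V^*)\cap L^2(I;V)$. The mapping $S\colon Q\to H$ is Lipschitz continuous with constant $c_S$, is Gâteaux differentiable, and takes weakly convergent sequences to strongly convergent ones. For $p\in Q$, the functions*

$$v=S'(q)(p-q),\qquad w=S(p)-S(q) \tag{3.2}$$

*solve (3.1) with $\eta=p-q$ and with $m$ equal to*

$$a=\xi(u),\qquad b=\int_0^1\xi(u+\tau w)\,\mathrm d\tau, \tag{3.3}$$

*respectively.*

*Proof.* For $\tilde u\in H$, the linear equation with coefficient $\xi(\tilde u)\mu$ has a unique solution. It is bounded in $W^{1,2}(I;V^*)\cap L^2(I;V)$ independently of $\tilde u$. This space embeds compactly into $H$, and the solution depends continuously on $\tilde u$ in $H$. Schauder's theorem gives existence.

Subtracting two state equations gives (3.1) for $w$, since $\Phi(u+w)-\Phi(u)=bw$. Lemma 3.3(ii) yields uniqueness and the Lipschitz bound. The assertion on weakly convergent sequences follows from compactness and uniqueness.

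Let $v$ solve (3.1) with $m=a$. The quotient $v_\tau=(S(q+\tau\eta)-S(q))/\tau$ solves (3.1) with some $m_\tau\in\mathcal M_\kappa$, and $m_\tau\to a$ in measure as $\tau\to0$. Since

$$[v_\tau-v,\ m_\tau(v_\tau-v)+(m_\tau-a)v]\in\mathcal N,$$

Lemma 3.3(iii) gives $\|v_\tau-v\|\le\|(m_\tau-a)v\|\to0$. $\square$

### 3.3. The angle between secants and tangents

The functions in (3.2) solve equations with the same right-hand side. Thus $[v-w,av-bw]\in\mathcal N$, and Lemma 3.2 gives

$$\int_{I\times\Omega}(v-w)(av-bw)\le0. \tag{3.4}$$

**Theorem 3.5.** *Let $\kappa<9$ and let $\gamma$ be given by (1.2). For all $p,q\in Q$, the functions (3.2) satisfy*

$$2(v,w)\ge\gamma\big(\|v\|^2+\|w\|^2\big). \tag{3.5}$$

*Proof.* By (3.4), it suffices to find a number $\vartheta>0$ such that

$$\Pi_{a,b}(v,w):=2vw-\gamma(v^2+w^2)+\vartheta(v-w)(av-bw)\ge0$$

for all $v,w\in\mathbb R$ and $a,b\in[1,\kappa]$. The expression is affine in $(a,b)$, so only the four corners need to be checked. For $a=b$ we have

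$$\Pi_{a,a}(v,w)=\frac{1-\gamma}2(v+w)^2+\Big(\vartheta a-\frac{1+\gamma}2\Big)(v-w)^2.$$

This is nonnegative if $\vartheta\ge(1+\gamma)/2$. The two remaining corners are equivalent, because $\Pi_{\kappa,1}(v,w)=\Pi_{1,\kappa}(w,v)$.

If $\kappa\le3$, take $\vartheta=2(1+\kappa)/(1+\kappa^2)$. Then $\vartheta\ge(1+\kappa)^2/(2+2\kappa^2)=(1+\gamma)/2$, and

$$\Pi_{1,\kappa}(v,w)=\frac2{1+\kappa^2}(v-\kappa w)^2.$$

If $3\le\kappa<9$, take $\vartheta=8/(7+\kappa)=(1+\gamma)/2$. Then

$$\Pi_{1,\kappa}(v,w)=\frac{\kappa-1}{7+\kappa}(v-3w)^2.\qquad\square$$

**Remark 3.6.** For the elliptic equation with invertible $A$ one has $av=bw$ pointwise, and (3.5) holds with $2\kappa/(1+\kappa^2)$ for every $\kappa$. The second branch of (1.2) is therefore an effect of the time derivative.

## 4. Optimal control problem

We set

$$F(q)=\tfrac12\|S(q)-\hat u\|^2,\qquad G(q)=\tfrac\lambda2\|q\|_Q^2,\qquad j=F+G.$$

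If $\lambda>0$, then $j$ attains its infimum over $Q_{ad}$, by Proposition 3.4 and the direct method.

**Definition 4.1.** A control $\bar q\in Q_{ad}$ is a *stationary point* of $j$ if $j'(\bar q)(p-\bar q)\ge0$ for all $p\in Q_{ad}$.

Every local solution is stationary. We shall use the following identity repeatedly. Let $a=\xi(S(q))$, let $z\in Z$ solve $-\partial_tz+aAz=g$, and let $r$ solve (3.1). Testing (3.1) with $z$ gives

$$(g,r)=\langle B\eta,z\rangle-(Az,(m-a)r). \tag{4.1}$$

For $g=S(q)-\hat u$ we call $z$ the *adjoint state*. Taking $m=a$ shows that $F'(q)\eta=\langle B\eta,z\rangle$. Taking $m=b$ gives, in the notation (3.2) and (3.3),

$$j(p)=j(q)+j'(q)(p-q)+\tfrac\lambda2\|p-q\|_Q^2+\tfrac12\|w\|^2-(Az,(b-a)w). \tag{4.2}$$

### 4.1. Global bounds for contrast below nine

**Theorem 4.2.** *Let $\kappa<9$. Then*

$$j(p)\ge\gamma^2j(q)+\gamma\,j'(q)(p-q)\qquad\text{for all }p,q\in Q.$$

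*Consequently, every stationary point $\bar q$ satisfies $j(\bar q)\le\gamma^{-2}\inf_{Q_{ad}}j$.*

*Proof.* Let $y=S(q)-\hat u$, and let $v,w$ be as in (3.2). By (3.5),

$$\|w-\gamma v\|^2=\|w\|^2-2\gamma(v,w)+\gamma^2\|v\|^2\le(1-\gamma^2)\|w\|^2.$$

Since $2F(p)=\|y+w\|^2$ and $F'(q)(p-q)=(y,v)$, we obtain

$$\begin{aligned}2\big(F(p)-\gamma^2F(q)-\gamma F'(q)(p-q)\big)&=(1-\gamma^2)\|y\|^2+2(y,w-\gamma v)+\|w\|^2\\&\ge\big(\sqrt{1-\gamma^2}\,\|y\|-\|w\|\big)^2\ge0.\end{aligned}$$

The functional $G$ is convex and nonnegative, and $0<\gamma\le1$. Hence

$$\gamma^2G(q)+\gamma G'(q)(p-q)\le\gamma G(p)\le G(p).$$

Adding the inequalities for $F$ and $G$ proves the theorem. $\square$

**Remark 4.3.** (i) For $p,q\in Q_{ad}$, only the contrast of $\xi$ on an interval containing the values of all admissible states enters the proof.

(ii) Inequality (1.3) is preserved under averaging. If $\xi$ is uncertain and all scenarios have contrast at most $\kappa<9$, then (1.4) also holds for the mean cost over finitely many scenarios.

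The bound does not require an exact stationary point. Let $P_{ad}$ be the projection onto $Q_{ad}$, and consider the projected gradient method

$$q_{k+1}=P_{ad}\big(q_k-\sigma\nabla j(q_k)\big),\qquad q_0\in Q_{ad}. \tag{4.3}$$

**Corollary 4.4.** *Let $\kappa<9$, $L=c_S^2+\lambda$, and $0<\sigma<\gamma/L$. For all $p\in Q_{ad}$ and $n\ge1$,*

$$\min_{0\le k<n}j(q_k)\le\frac{j(p)}{\gamma(\gamma-\sigma L)}+\frac{\|q_0-p\|_Q^2}{2\sigma(\gamma-\sigma L)\,n}.$$

*Proof.* We have $\|\nabla j(q)\|_Q\le c_S\|S(q)-\hat u\|+\lambda\|q\|_Q$, and so $\|\nabla j(q)\|_Q^2\le2Lj(q)$. As $P_{ad}$ is nonexpansive, (1.3) gives

$$\|q_{k+1}-p\|_Q^2\le\|q_k-p\|_Q^2+\frac{2\sigma}\gamma j(p)-2\sigma(\gamma-\sigma L)j(q_k).$$

Summation over $k<n$ gives the claim. $\square$

### 4.2. Sharpness

In this subsection $Q=L^2(I)$ and $(Bq)(t)=q(t)e$ with a single actuator $e$.

**Theorem 4.5.** *Fix $\Omega$, $\Gamma_D$, $\mu$, $T$ as in Assumption 1, and a monotone $\xi\in C^1(\mathbb R)$ as in Assumption 2 with $\kappa>1$.*

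*(i) Let $0<C<\gamma(\kappa)^{-2}$ if $\kappa<9$, and let $C>0$ be arbitrary if $\kappa\ge9$. There are $e,f,u_0\in L^\infty(\Omega)$, $\hat u\in L^\infty(I\times\Omega)$, $\lambda>0$, and $p\in C_c^\infty(I)$ such that*

$$j(q)\ge j(0)+\tfrac\lambda4\|q\|_Q^2\quad\text{for all $q$ near $0$ in $Q$},\qquad\text{and}\qquad j(0)>C\,j(p). \tag{4.4}$$

*(ii) If $\kappa>9$, there are $e,f,u_0,p$ in the same spaces such that $S(p)\ne S(0)$ and the following holds. For the attainable target $\hat u=S(p)$ and every $\lambda\ge0$, the control $0$ is a strict local solution on $Q_{ad}=\{\tau p:0\le\tau\le1\}$.*

Part (i) applies to every admissible set containing $0$ and $p$, for instance a large box or all of $Q$.

*Proof.* After replacing $u$ by $-u$ if necessary, we may assume that $\xi$ is nondecreasing. Then $\xi(-\infty)=1$ and $\xi(+\infty)=\kappa$. We first build an extremal configuration with three values. We then realize it by a short pulse acting on a fine mixture of three subsets of $\Omega$.

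*Step 1: A model in $\mathbb R^3$.* Let $1<s<\kappa$, and let $(\pi_1,\pi_2,\pi_3)$ be the probability vector proportional to $(1,1,2(s-1)/(\kappa-s))$. For $\mathsf x\in\mathbb R^3$ write $\mathbb E\mathsf x=\sum_i\pi_i\mathsf x_i$. Operations on vectors are understood componentwise. Put

$$\mathsf a=(1,\kappa,1),\quad\mathsf b=(\kappa,1,1),\quad\mathsf v=\Big(s,-1,-\frac{\kappa-s}2\Big),\quad\mathsf w=\Big(1,-s,\frac{\kappa-s}2\Big).$$

Then $\mathbb E\mathsf v=\mathbb E\mathsf w=0$ and $\mathbb E\mathsf v^2=\mathbb E\mathsf w^2$. All components of $\mathsf{bw}-\mathsf{av}$ equal $\kappa-s$. Moreover,

$$\gamma_s:=\frac{\mathbb E(\mathsf{vw})}{\mathbb E\mathsf w^2}=\frac{4s-(s-1)(\kappa-s)}{2+2s^2+(s-1)(\kappa-s)}\in(-1,1).$$

We have $\gamma_s\to1$ as $s\to1$ and $\gamma_s\to2\kappa/(1+\kappa^2)$ as $s\to\kappa$. If $\kappa>3$, then $\gamma_3=(9-\kappa)/(7+\kappa)$. In particular, $\gamma_s$ has a zero when $\kappa\ge9$. In all cases of (i) we can thus fix $s$ with $C\gamma_s^2<1$. For (ii) we fix $s=3$, so that $\gamma_s<0$.

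The vector $\mathsf d=(\mathsf w-\gamma_s\mathsf v)/(1-\gamma_s^2)$ is nonzero and satisfies

$$\mathbb E(\mathsf{dv})=0,\qquad\mathbb E(\mathsf d-\mathsf w)^2=\gamma_s^2\,\mathbb E\mathsf d^2. \tag{4.5}$$

Choose $\beta\in\mathbb R$ such that $\mathsf y=(\mathsf d-\beta)/\mathsf a$ has mean zero, and put $\mathsf g=\mathsf{av}-\mathbb E(\mathsf{av})$. Then

$$\mathbb E\mathsf g=0,\qquad\mathbb E(\mathsf{gy})=\mathbb E\big(\mathsf v(\mathsf d-\beta)\big)=0. \tag{4.6}$$

Both $\mathsf{av}-\mathsf g$ and $\mathsf{bw}-\mathsf g$ are constant vectors.

*Step 2: The pulse and the mixture.* Let $\delta\in(0,1)$. We write $O(\delta)$ for numbers or elements of $H$ of size at most $c\delta$, where $c$ depends only on $s$, $\kappa$, $T$, and $|\Omega|$. Let $E$ be the linear span of the eigenfunctions. We make four choices in order.

(a) Choose $\phi\in E$ with $\|\phi-1\|_{L^2}\le\delta$.

(b) Choose $0\le\eta\in C_c^\infty(I)$ with $\|\eta\|_{L^2(I)}=1$ and support so short that $\|\eta\|_{L^1(I)}\|A\phi\|_{L^2}\le\delta$.

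(c) Choose $N$ with $\phi\in\operatorname{span}\{\phi_1,\dots,\phi_N\}$ and $\|\eta'\|_{L^2(I)}\le\delta\nu_{N+1}$. By Lyapunov's convexity theorem there is a measurable partition $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$ with

$$\int_{\Omega_i}\psi=\pi_i\int_\Omega\psi\qquad\text{for }\psi\in\{1,\phi_1,\dots,\phi_N\}.$$

We identify $\mathsf x\in\mathbb R^3$ with the function $\sum_i\mathsf x_i\mathbf 1_{\Omega_i}$, whose integral is $|\Omega|\,\mathbb E\mathsf x$. If $\mathbb E\mathsf x=0$, this function is orthogonal to $\phi_1,\dots,\phi_N$. Then $A^{-1}\mathsf x$ is defined by the eigenfunction expansion, and $\|\eta'A^{-1}\mathsf x\|\le\delta\|\mathsf x\|_{L^2}$. It is a bounded function, because $A^{-1}\mathsf x=\mathrm e^{-A}A^{-1}\mathsf x+\int_0^1\mathrm e^{-\tau A}\mathsf x\,\mathrm d\tau$.

(d) By (4.6), $\mathsf g$ is orthogonal to $\mathsf y$ and to $A\phi$. A dense subspace intersects each closed subspace of finite codimension densely. Hence we can choose $g\in E$ orthogonal to $\mathsf y$ and $A\phi$, with $\|g-\mathsf g\|_{L^2}\le\delta$.

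For $\mathsf x\in\{\mathsf v,\mathsf w\}$, the pairs $[\eta\mathsf x,-\eta'A^{-1}\mathsf x]$ and $[-(\int_0^t\eta)A\phi,\ \eta\phi]$ belong to $\mathcal N$. By linear combination,

$$[\eta\mathsf w+O(\delta),\ \eta(\mathsf{bw}-g)+O(\delta)]\in\mathcal N,\qquad[\eta\mathsf v+O(\delta),\ \eta(\mathsf{av}-g)+O(\delta)]\in\mathcal N. \tag{4.7}$$

Define $z_0\in Z$ by

$$z_0(t)=-\eta(t)A^{-1}\mathsf y-\beta\Big(\int_t^T\eta\Big)\phi.$$

Both $\partial_tz_0$ and $Az_0$ are bounded functions. By (d), $(g,Az_0(t))_{L^2}=0$ for every $t$. Furthermore, $Az_0=-\eta\mathsf y+O(\delta)$ and $\partial_tz_0=\beta\eta+O(\delta)$, so that

$$\partial_tz_0-\mathsf aAz_0=\eta\mathsf d+O(\delta). \tag{4.8}$$

*Step 3: The temperature levels and the data.* We claim that there are $R>0$ and $\mathsf u\in\mathbb R^3$ such that, for $i=1,2,3$,

$$\begin{gathered}|\xi(\mathsf u_i)-\mathsf a_i|\le\delta,\qquad R\,\xi'(\mathsf u_i)\,\|Az_0\|_{L^\infty}<1,\\ \big\|R^{-1}\big(\Phi(\mathsf u_i+R\eta\mathsf w_i)-\Phi(\mathsf u_i)\big)-\eta\mathsf b_i\mathsf w_i\big\|_{L^2(I)}\le\delta.\end{gathered} \tag{4.9}$$

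Since $\xi'\ge0$ is integrable, there are $\ell_n\to\infty$ with $\omega_n:=\ell_n(\xi'(\ell_n)+\xi'(-\ell_n))\to0$. Put $R_n=\ell_n(\omega_n+1/n)^{-1/2}$. Then $\ell_n/R_n\to0$ and $R_n\xi'(\pm\ell_n)\to0$. For every $\tau>0$,

$$\xi(-\ell_n+R_n\tau)\to\kappa,\qquad\xi(\ell_n-R_n\tau)\to1.$$

As $\eta\ge0$ and $\mathsf w_1>0>\mathsf w_2$, dominated convergence gives (4.9) for $i=1,2$, with $R=R_n$, $\mathsf u_1=-\ell_n$, $\mathsf u_2=\ell_n$, and $n$ large. With $R$ fixed, let $\mathsf u_3\to-\infty$ along a sequence on which $\xi'\to0$. This gives (4.9) for $i=3$.

For $\varepsilon>0$ put $\bar u=\Phi^{-1}(\mathrm e^{-\varepsilon A}\Phi(\mathsf u))\in V$. These functions are bounded in $L^\infty$ uniformly in $\varepsilon$, and $\bar u\to\mathsf u$ in $L^2$ as $\varepsilon\to0$. Set $z=Rz_0$ and

$$u_0=\bar u,\quad f=A\Phi(\bar u),\quad e=Ag,\quad\lambda=\delta,\quad p=R\eta,\quad\hat u=\bar u+\partial_tz-\xi(\bar u)Az.$$

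All these data are bounded. The state $S(0)$ is the time-independent function $\bar u$, and its adjoint state is $z$. Therefore

$$j'(0)q=\int_Iq(t)\,(g,Az(t))_{L^2}\,\mathrm dt=0\qquad\text{for all }q\in Q.$$

*Step 4: Quadratic growth.* In this step constants may depend on all previous choices except $\varepsilon$. For $q\in Q$, let $w=S(q)-\bar u$ and $\theta=\Phi(\bar u+w)-\Phi(\bar u)$. Then $|w|\le|\theta|\le\kappa|w|$. Testing $\partial_tw+A\theta=Bq$ with $\theta$ gives

$$\int_\Omega\int_0^{w(t)}\big(\Phi(\bar u+\tau)-\Phi(\bar u)\big)\,\mathrm d\tau\,\mathrm dx+\int_0^t\!\!\int_\Omega\mu\nabla\theta\cdot\nabla\theta\le\kappa\|e\|_{L^2}\|q\|_Q\|w\|\le c\|q\|_Q^2.$$

The first term is at least $\frac12\|w(t)\|_{L^2}^2$. Thus $\theta$ is bounded by $c\|q\|_Q$ in $L^\infty(I;L^2)\cap L^2(I;V)$, and the Gagliardo–Nirenberg inequality yields

$$\|w\|_{L^{2+4/d}(I\times\Omega)}\le c\|q\|_Q.$$

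By (4.9), there is $\delta_1>0$ such that $\|Az\|_{L^\infty}\xi'(\tau)\le1$ whenever $|\tau-\mathsf u_i|\le2\delta_1$ for some $i$. Let $X\subset I\times\Omega$ be the set where $|\bar u-\mathsf u|>\delta_1$ or $|w|>\delta_1$. Outside $X$, Taylor's formula gives

$$|Az|\,|\theta-\xi(\bar u)w|\le\tfrac12w^2.$$

On $X$ the left-hand side is at most $cw^2$, since $\bar u$ is uniformly bounded and $\xi$ is bounded and locally Lipschitz. From (4.2) and Hölder's inequality we get

$$j(q)-j(0)\ge\Big(\frac\lambda2-c|X|^{2/(d+2)}\Big)\|q\|_Q^2,\qquad|X|\le\delta_1^{-2}\big(T\|\bar u-\mathsf u\|_{L^2}^2+c_S^2\|q\|_Q^2\big).$$

The first assertion of (4.4) follows for all sufficiently small $\varepsilon$.

*Step 5: Comparison of the costs.* Now take $q=p$ in the definitions of $w$ and $\theta$. Put $w^*=R\eta\mathsf w$ and $\theta^*=\Phi(\bar u+w^*)-\Phi(\bar u)$. For $\varepsilon$ small, (4.8) and (4.9) give

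$$\theta^*=R\big(\eta\mathsf{bw}+O(\delta)\big),\qquad\hat u-\bar u=R\big(\eta\mathsf d+O(\delta)\big),\qquad\xi(\bar u)\eta\mathsf v=\eta\mathsf{av}+O(\delta).$$

Since $Bp=A(R\eta g)$, we have $[w,\theta-R\eta g]\in\mathcal N$. We subtract $R$ times the first pair in (4.7), and use that $\theta-\theta^*=m(w-w^*)$ for some $m\in\mathcal M_\kappa$. This gives

$$[w-w^*+R\,O(\delta),\ m(w-w^*)+R\,O(\delta)]\in\mathcal N.$$

Lemma 3.3(iii) yields $w=R(\eta\mathsf w+O(\delta))$. By (4.5) and $\lambda\|p\|_Q^2=\delta R^2$,

$$2j(0)=R^2\big(|\Omega|\,\mathbb E\mathsf d^2+O(\delta)\big),\qquad2j(p)=R^2\big(\gamma_s^2|\Omega|\,\mathbb E\mathsf d^2+O(\delta)\big).$$

As $C\gamma_s^2<1$, part (i) follows for small $\delta$.

For (ii), let $v=S'(0)p$, so that $[v,\xi(\bar u)v-R\eta g]\in\mathcal N$. The same argument with the second pair in (4.7) gives $v=R(\eta\mathsf v+O(\delta))$. Replace the target by $S(p)$ and let $\lambda\ge0$ be arbitrary. For small $\delta$,

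$$j'(0)p=-(w,v)=R^2\big(-\gamma_s|\Omega|\,\mathbb E\mathsf w^2+O(\delta)\big)>0.$$

Hence $w\neq0$, and $0$ is a strict local solution on the segment. $\square$

**Remark 4.6.** Whenever $j$ is twice differentiable at $0$, (4.4) implies $j''(0)q^2\ge\frac\lambda2\|q\|_Q^2$ in all directions. Imposing second order sufficient conditions therefore improves neither the factor in (1.4) nor the threshold $9$.

### 4.3. A tracking term for arbitrary contrast

Define

$$F_\Phi(q)=\tfrac12\big(S(q)-\hat u,\ \Phi(S(q))-\Phi(\hat u)\big),\qquad j_\Phi=F_\Phi+G.$$

Then $j\le j_\Phi\le\kappa j$. In the proof of Proposition 3.4, the difference quotients of $\Phi\circ S$ are $m_\tau v_\tau$, and they converge to $av$. Hence, with $u=S(q)$,

$$F_\Phi'(q)\eta=\tfrac12\big(\Phi(u)-\Phi(\hat u)+\xi(u)(u-\hat u),\ S'(q)\eta\big). \tag{4.10}$$

Compared with $F$, only the right-hand side of the adjoint equation changes.

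**Theorem 4.7.** *For every $\kappa\in[1,\infty)$ and all $p,q\in Q$,*

$$j_\Phi(q)+2j_\Phi'(q)(p-q)\le(\kappa+3)\,j_\Phi(p).$$

*Every stationary point $\bar q$ of $j_\Phi$ therefore satisfies*

$$j_\Phi(\bar q)\le(\kappa+3)\inf_{Q_{ad}}j_\Phi,\qquad j(\bar q)\le\kappa(\kappa+3)\inf_{Q_{ad}}j.$$

*Proof.* We use (3.2) and (3.3). Put $y=S(p)-\hat u$, and write $\Phi(S(p))-\Phi(\hat u)=my$ with $m\in\mathcal M_\kappa$. With integrals over $I\times\Omega$,

$$2F_\Phi(p)=\int my^2,\qquad2F_\Phi(q)=\int(y-w)(my-bw).$$

By (4.10) and (3.4),

$$2F_\Phi'(q)(p-q)=\int\big((m+a)yv-(a+b)vw\big)\le\int\big((m+a)yv-av^2-bw^2\big).$$

We add these relations and maximize pointwise over $v$ and $w$:

$$\begin{aligned}2F_\Phi(q)+4F_\Phi'(q)(p-q)&\le\int\big(my^2-(m+b)yw-bw^2+2(m+a)yv-2av^2\big)\\&\le\int\Big(1+\frac{(m+b)^2}{4mb}+\frac{(m+a)^2}{2ma}\Big)my^2.\end{aligned}$$

The last bracket is at most $1+3(1+\kappa)^2/(4\kappa)\le\kappa+3$. Finally, $G(q)+2G'(q)(p-q)\le2G(p)$. $\square$

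We do not claim that the constant $\kappa+3$ is optimal.

## 5. Application to uniqueness and sufficient conditions

A small residual at a stationary point is a familiar route to sufficiency, as in [1]. Theorems 4.2 and 4.7 supply the missing global information: if one admissible control has small cost, then all stationary points have small residual. To use this we need some regularity.

**Assumption 4.** *The function $\xi$ is locally Lipschitz continuous. There are $\alpha\in(0,1)$ and $M>0$ such that $\hat u$ and all $S(q)$ with $q\in Q_{ad}$ have norm at most $M$ in $C^\alpha(\overline{I\times\Omega})$.*

In the setting of [3], the bound on the states is automatic. It follows from [3, Theorem 3.20 and Corollary 3.7], which build on the Hölder estimates of Meinlschmidt and Rehberg [18].

**Theorem 5.1.** *Let Assumptions 1–4 hold and let $\lambda>0$. Consider either of the cases*

*(A) $\kappa<9$, with $j_*=j$ and $\gamma_*=\gamma(\kappa)$;*

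*(B) $\kappa<\infty$, with $j_*=j_\Phi$ and $\gamma_*=1$.*

*There is $\varepsilon_0>0$, depending only on $\Omega$, $\Gamma_D$, $\mu$, $T$, $\xi$, $\alpha$, and $M$, such that $\inf_{Q_{ad}}j\le\varepsilon_0$ implies the following.*

*(i) The functional $j_*$ has exactly one stationary point $\bar q$ in $Q_{ad}$. It is the global solution, and for all $q\in Q$,*

$$j_*(q)\ge j_*(\bar q)+j_*'(\bar q)(q-\bar q)+\tfrac\lambda2\|q-\bar q\|_Q^2+\tfrac14\|S(q)-S(\bar q)\|^2. \tag{5.1}$$

*(ii) Let $L_*=8\kappa^2c_S^2/\gamma_*$ and $0<\sigma\le1/(\lambda+L_*)$. For every starting point, the method (4.3) applied to $j_*$ satisfies*

$$\|q_k-\bar q\|_Q\le(1-\sigma\lambda)^k\|q_0-\bar q\|_Q.$$

*Proof.* A global solution exists by the direct method, and it is stationary. Let $\bar q$ be any stationary point. Put $\bar u=S(\bar q)$, $\bar a=\xi(\bar u)$, and $F_*=j_*-G$. Since $\xi$ is bounded and locally Lipschitz, there is $\ell>0$ with

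$$|\xi(\tau)-\xi(\tau')|\le\ell|\tau-\tau'|\qquad\text{for }\tau\in\mathbb R,\ |\tau'|\le M.$$

*Step 1: The adjoint state is small.* Let $\bar z\in Z$ solve $-\partial_t\bar z+\bar aA\bar z=\bar g$, where $\bar g$ and an auxiliary function $Y$ are given by

$$\begin{aligned}&\text{(A)}&\bar g&=\bar u-\hat u,&Y&=A\bar z,\\&\text{(B)}&\bar g&=\tfrac12\big(\Phi(\bar u)-\Phi(\hat u)+\bar a(\bar u-\hat u)\big),&Y&=A\bar z-\tfrac12(\bar u-\hat u).\end{aligned}$$

By Theorem 4.2 or Theorem 4.7, $\|\bar u-\hat u\|+\|\bar g\|\le c\sqrt{\varepsilon_0}$, with $c$ depending only on $\kappa$. By Assumption 4, the functions $\bar u-\hat u$, $\bar g$, and $\bar a$ are bounded in $C^\alpha$ in terms of $M$ and $\xi$.

The embedding $C^\alpha\hookrightarrow C^{\alpha/2}$ is compact. Thus the $C^{\alpha/2}$ norms of $\bar u-\hat u$ and $\bar g$ tend to zero with $\varepsilon_0$, uniformly in $\bar q$ and $\lambda$. By Lemma A.1, we can fix $\varepsilon_0$ with the stated dependence so that

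$$\ell\,\|Y\|_{L^\infty}\le\gamma_*/2. \tag{5.2}$$

*Step 2: Global growth.* For $q\in Q$ put $\eta=q-\bar q$ and $w=S(q)-\bar u$. Let $b=\int_0^1\xi(\bar u+\tau w)\,\mathrm d\tau$, so that $|b-\bar a|\le\ell|w|/2$. Direct expansion gives

$$\begin{aligned}&\text{(A)}&F(q)-F(\bar q)&=(\bar g,w)+\tfrac12\|w\|^2,\\&\text{(B)}&F_\Phi(q)-F_\Phi(\bar q)&=(\bar g,w)+\tfrac12(w,bw)+\tfrac12\big(\bar u-\hat u,(b-\bar a)w\big).\end{aligned}$$

We insert (4.1) with $m=b$ and use $b\ge1$ and (5.2). In both cases,

$$F_*(q)-F_*(\bar q)-F_*'(\bar q)\eta\ge\tfrac12\|w\|^2-\big(Y,(b-\bar a)w\big)\ge\tfrac14\|w\|^2.$$

This proves (5.1). Every stationary point is therefore a strict global solution, so there is only one.

*Step 3: Convergence.* Keep the notation of Step 2. Let $a=\xi(S(q))$ and $\Delta=\nabla F_*(q)-\nabla F_*(\bar q)$. Put $n=1$ in case (A) and $n=(a+b)/2$ in case (B). Identity (4.1) at $\bar q$ with $m=a$, together with (4.10) in case (B), gives

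$$(\Delta,\zeta)_Q=\big(nw-(a-\bar a)Y,\ S'(q)\zeta\big)\qquad\text{for all }\zeta\in Q.$$

By (5.2), $|(a-\bar a)Y|\le\gamma_*|w|/2$. In particular, $\|\Delta\|_Q\le2\kappa c_S\|w\|$.

Now take $\zeta=\eta$ and $v=S'(q)\eta$. We apply (3.5) in case (A) and (3.4) in case (B), with $p=\bar q$. Both give $(nw,v)\ge\frac{\gamma_*}2(\|v\|^2+\|w\|^2)$. Hence

$$(\Delta,\eta)_Q\ge\frac{\gamma_*}2\big(\|v\|^2+\|w\|^2-\|v\|\|w\|\big)\ge\frac{\gamma_*}4\|w\|^2\ge\frac{\|\Delta\|_Q^2}{2L_*}.$$

The control $\bar q$ is a fixed point of the iteration. For $q=q_k$ we conclude that

$$\|q_{k+1}-\bar q\|_Q^2\le\|(1-\sigma\lambda)\eta-\sigma\Delta\|_Q^2\le(1-\sigma\lambda)^2\|\eta\|_Q^2-2\sigma(1-\sigma\lambda-\sigma L_*)(\Delta,\eta)_Q.$$

The subtracted term is nonnegative, and (ii) follows. $\square$

**Corollary 5.2.** *Suppose that the hypotheses of Theorem 5.1(A), including $\inf_{Q_{ad}}j\le\varepsilon_0$, hold together with those of [3]. Then*

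$$j''(\bar q)\eta^2\ge\lambda\|\eta\|_Q^2+\tfrac12\|S'(\bar q)\eta\|^2\qquad\text{for all }\eta\in Q.$$

*In particular, the sufficient condition assumed in [3, Theorems 4.12, 5.2 and 5.4] is satisfied.*

*Proof.* In that setting our $Q$ is an $L^2$ space. The functional $j$ is twice differentiable in bounded directions, and $j''(\bar q)$ extends continuously to $Q$; see [3, Lemma 4.5 and Proposition 4.9]. Insert $q=\bar q+\tau\eta$ with bounded $\eta$ in (5.1), divide by $\tau^2/2$, and let $\tau\to0$. The general case follows by density. $\square$

**Remark 5.3.** The number $\varepsilon_0$ does not depend on $\lambda$. If $\hat u=S(q^\dagger)$ for some $q^\dagger\in Q_{ad}$, the smallness condition therefore holds for all $\lambda>0$ with $\lambda\|q^\dagger\|_Q^2\le2\varepsilon_0$, however large $q^\dagger$ is. For $\kappa>9$, in contrast, Theorem 4.5(ii) gives an attainable target for which $j$ has a nonglobal local solution for all small $\lambda$.

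## Appendix A. A pointwise estimate for the adjoint equation

We first recall a heat kernel estimate. Let $m_0\colon\Omega\to[1,\kappa]$ be measurable. The operator $L=m_0A$ is the self-adjoint operator on $L^2(\Omega,\mathrm dx/m_0)$ associated with the Dirichlet form of $A$.

Nash's inequality on $V$ gives $\|\mathrm e^{-\tau(L+1)}\|_{\mathcal L(L^1,L^\infty)}\le c\tau^{-d/2}$; see [19, Chapter 6]. Since $V$ is invariant under multiplication by Lipschitz functions, the Davies–Gaffney estimate holds for a fixed multiple of the Euclidean distance. The constants in both statements depend on $m_0$ only through $\kappa$. By [10, Section 4], these two properties imply that the kernel of $\mathrm e^{-\zeta(L+1)}$ is bounded in modulus by

$$c|\zeta|^{-d/2}\exp\big(-|x-y|^2/(c|\zeta|)\big),\qquad|\arg\zeta|\le\pi/4.$$

Integration in $y$ and Cauchy's formula give

$$\|\mathrm e^{-\tau L}\|_{\mathcal L(L^r)}+\tau\|L\mathrm e^{-\tau L}\|_{\mathcal L(L^r)}\le c,\qquad0<\tau\le T, \tag{A.1}$$

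for $r=\infty$, uniformly in $m_0$. For $r=2$ the same bound follows from the spectral theorem.

**Lemma A.1.** *Let $0<\beta<1$ and $m,g\in C^\beta([0,T];L^\infty(\Omega))$ with $m\in\mathcal M_\kappa$. The solution $z\in Z$ of $-\partial_tz+mAz=g$ satisfies*

$$\|Az\|_{L^\infty(I\times\Omega)}\le c\|g\|_{C^\beta([0,T];L^\infty)},$$

*where $c$ depends only on $A$, $T$, $\kappa$, $\beta$, and a bound for the Hölder norm of $m$.*

*Proof.* We reverse time, so that $\partial_tz+mAz=g$ and $z(0)=0$. Put $y=Az\in H$ and $L_t=m(t)A$. For fixed $t$, we freeze the coefficient in the usual way:

$$z'(\tau)+L_tz(\tau)=g(\tau)+(m(t)-m(\tau))y(\tau).$$

For almost every $t$, the integral $\int_0^t(t-\tau)^{\beta-1}\|y(\tau)\|_{L^2}\,\mathrm d\tau$ is finite. For such $t$, estimate (A.1) allows us to apply $L_t$ to Duhamel's formula, which gives

$$m(t)y(t)=(1-\mathrm e^{-tL_t})g(t)+\int_0^tL_t\mathrm e^{-(t-\tau)L_t}\big(g(\tau)-g(t)+(m(t)-m(\tau))y(\tau)\big)\,\mathrm d\tau.$$

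Dividing by $m(t)$, we obtain $y=y_0+Ky$ with $\|y_0\|_{L^\infty}\le c\|g\|_{C^\beta([0,T];L^\infty)}$. Here $K$ is a Volterra operator whose kernel has norm at most $c(t-\tau)^{\beta-1}$ in both $\mathcal L(L^2)$ and $\mathcal L(L^\infty)$. On $H$ and on $L^\infty(I\times\Omega)$ we therefore have

$$\|K^n\|\le\frac{(c\,\Gamma(\beta)T^\beta)^n}{\Gamma(n\beta+1)}.$$

The bound on $H$ shows that $y=\sum_{n\ge0}K^ny_0$. The bound on $L^\infty$ then gives the assertion. $\square$
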